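\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\CalS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\CQ}{\ensuremath{\mathsf{CQ}}}
\newcommand{\UCQ}{\ensuremath{\mathsf{UCQ}}}
\newcommand{\NUCQ}{\ensuremath{\mathsf{UCQ}^{\neg}}}
\newcommand{\fus}{\textit{fus}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\allsome}{\forall^{+}}

\title{A Rewritable-or-Undecidable Dichotomy for\\ Unions of Conjunctive Queries with Negation\\ over Finite Unification Sets}
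\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which unions of conjunctive queries with negation can be answered by rewriting over every finite unification set (\fus{}) of rules. The queries are Boolean, may contain negated atoms, negated conjunctive subqueries and inequalities, and are read classically with unique names. Only two cases occur. Either the query is equivalent to a Boolean combination of Boolean conjunctive queries and has a finite \UCQ{}-rewriting for every \fus{}, or its entailment is undecidable for one fixed \fus{} of existential rules and negative constraints, which is acyclic if the query has no constants. Consequently, disconnected rules are, up to equivalence, the only disjunctive existential rules that can be added to every \fus{}. We then show that universal quantification is harmless once vacuous truth is excluded: positive queries with arbitrarily nested restricted quantifiers ``for at least one, and for all'' have computable \UCQ{}-rewritings for every non-disjunctive \fus{}. Over such rule sets, the alternative between rewritability and undecidability extends to queries with negation whose positive parts use these quantifiers. We also determine the complexity of deciding which case holds for a union of conjunctive queries with negation.
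\end{abstract}

\section{Introduction}\label{intro}

Query rewriting compiles a query and a set of rules into a union of conjunctive queries (\UCQ{}) that can be evaluated on the data alone. A rule set for which this is possible for every \UCQ{} is a \emph{finite unification set} (\fus{}) \cite{walking}. Linear, sticky, domain restricted and acyclic rule sets are examples. So are the connected linear and connected domain restricted sets of Matos Alfonso and Stamou \cite{source}.

The aim of \cite{source} and of its predecessor \cite{semantic} is to carry rewriting over to unions of conjunctive queries with negation (\NUCQ{}s). The negation of such a query is a set of disjunctive existential rules, so one has to know which rules can be added to a \fus{}. One answer is known: \emph{disconnected} rules, whose head shares no variable with the body, can always be added \cite{walking,semantic,source}. The other conditions in \cite{semantic,source} constrain the ontology as well as the query. This leaves open whether some further condition on the query alone is enough, and what happens to the queries that satisfy none.

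We answer both questions. Throughout, queries are Boolean and may contain constants, entailment is classical with unique names, and facts may use every predicate. An \emph{ontology} is a finite set of non-disjunctive existential rules and negative constraints. It may use predicates that are absent from the query.

Our first result classifies all \NUCQ{}s, including those with inequalities and negated conjunctive subqueries (Theorem~\ref{main}). If the query is equivalent to a Boolean combination of Boolean conjunctive queries, it is rewritable for every \fus{}. \emph{Every other \NUCQ{} is undecidable for some fixed \fus{} ontology.} For that ontology, three rounds of rule applications always yield a universal model or a contradiction. If the query has no constants, the ontology can be chosen with an acyclic graph of rule dependencies. The theorem on disconnected rules therefore has an exact converse (Corollary~\ref{addable}).

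Our second result shows that there is nevertheless a much larger rewritable query language. Compare the following queries.
\begin{enumerate}
\item[(a)] Some open restaurant serves only vegetarian dishes.
\item[(b)] Some open restaurant serves at least one dish, and only vegetarian dishes.
\end{enumerate}
Query (a) is undecidable for a fixed acyclic ontology, while query (b) is rewritable for every \fus{} ontology. The same is true of every positive query whose restricted universal quantifiers are non-vacuous as in (b), at any depth of alternation (Theorem~\ref{positive}). That theorem also covers nested relational division by base relations. For queries with negation whose positive parts use such quantifiers, we again prove that each one is rewritable for all \fus{} ontologies or undecidable for one of them (Theorem~\ref{general}).

Finally, we show that recognizing the rewritable case among \NUCQ{}s is complete for the recursively enumerable (r.e.) sets. It is \textsc{coNExpTime}-complete when the negated subqueries are quantifier-free (Theorem~\ref{meta}).

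\paragraph{Related Work}
Rosati \cite{rosati} and Guti\'errez-Basulto et al.\ \cite{gikk} construct particular queries with negation or inequalities that are undecidable over DL-Lite. Their ontologies are more restricted than ours, but their queries are designed for the reduction, whereas we must work with any given query. Classifications of individual ontologies \cite{hlpw}, and of certain queries under a covering axiom \cite{tetra}, separate levels of data complexity within decidable logics. Lecl\`ere et al.\ \cite{lmp} study rewriting with disjunctive rules and its limits. Ellmauthaler et al.\ \cite{ekm} treat negation under a different semantics, based on universal core models.

The closest precedents for our lower bound are the undecidability of unions of decidable rule classes \cite{walking} and of acyclic rules combined with transitivity \cite{trans}. From them we take the idea of cutting each rule into two halves that communicate through another rule. What we add is that every rule set not equivalent to a disconnected one can provide the link, and that the construction can be placed on top of an arbitrary \fus{} ontology without losing the \fus{} property.

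Testing a universal statement on fresh elements is the classical chase test for implication of dependencies \cite{bv}. It is also how hereditary Harrop goals are proved in intuitionistic logic programming \cite{mnps}. We show that over a \fus{} ontology the test is \UCQ{}-definable, can be nested, and is complete for classical entailment when the quantifiers are non-vacuous. Positive formulas with division-like universal quantifiers are studied in \cite{gls} for incomplete databases under the closed-world semantics.

\paragraph{Paper Structure}
Section~\ref{prelim} fixes the framework. Section~\ref{rew} contains the main results. Subsection~\ref{known} recalls the known rewritable fragment, Subsections~\ref{residuals} and~\ref{simulation} develop the tools, Subsection~\ref{dichotomy} classifies \NUCQ{}s, and Subsection~\ref{universal} adds universal quantifiers. Section~\ref{recognize} treats the recognition problem. Section~\ref{discussion} discusses the scope of the results, and Section~\ref{conclusion} concludes.

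\section{Preliminaries}\label{prelim}

\subsection{Instances and Connected Components}

We use function-free first-order logic with unlimited supplies of predicates, constants and nulls. The word \emph{atom} never refers to an equality. The \emph{connected components} of a conjunction of atoms are the classes of the equivalence relation on its atoms generated by sharing a variable.

An \emph{instance} is a set of atoms over constants and nulls, and a \emph{fact} is a finite instance. Distinct terms of an instance denote distinct elements. A \emph{homomorphism} from $I$ to $J$ is a map on terms that fixes the constants and sends atoms of $I$ to atoms of $J$. It is a \emph{retraction} if $J\subseteq I$ and it fixes the terms of $J$. Two instances are \emph{homomorphically equivalent} if each maps to the other.

All quantifiers are \emph{restricted}. That is, they have the form $\exists\vv Y(G\wedge\cdots)$ or $\forall\vv Y(G\to\cdots)$, where the \emph{guard} $G$ is a conjunction of atoms containing all variables of $\vv Y$ and possibly others. The truth of a sentence in an instance therefore depends only on the atoms whose predicates occur in the sentence.

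We write $\R,\D\models\Q$ if $\Q$ holds in every instance that satisfies $\R$ and receives a homomorphism from the fact $\D$. This is classical entailment with unique names. For equality-free sentences the unique name assumption makes no difference.

A \emph{conjunctive query} (\CQ{}) is an existentially quantified conjunction of atoms and equalities, possibly with free variables. A \UCQ{} is a finite disjunction of \CQ{}s. The empty \CQ{} is $\top$ and the empty \UCQ{} is $\bot$. Homomorphisms preserve \UCQ{}s. A formula without free variables is \emph{closed}, or Boolean. We always remove equalities from closed \CQ{}s and from rule bodies by substitution, deleting the \CQ{} or rule if two distinct constants are equated.

\subsection{Rules and Queries with Negation}

A \emph{rule} is a sentence
\[
\forall\vv X\,\bigl(B(\vv X)\to H_1(\vv X)\vee\dots\vee H_k(\vv X)\bigr).
\]
Its \emph{body} $B$ is a possibly empty conjunction of atoms whose variables are exactly $\vv X$, and the $H_i$ are \CQ{}s with free variables among $\vv X$. We omit the outer quantifier. The rule is a \emph{constraint} if $k=0$, an \emph{existential rule} if $k=1$ and $H_1$ has no equality, and \emph{disconnected} if all $H_i$ are closed. By conjunctive normal form, finite sets of disconnected rules express exactly the Boolean combinations of closed \CQ{}s.

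A \NUCQ{} is a finite disjunction $\Q$ of sentences
\[
\exists\vv X\,\bigl(B\wedge\neg H_1\wedge\dots\wedge\neg H_k\bigr)
\]
with $B$ and the $H_i$ as above. Thus $\neg\Q$ is a finite set of rules, called \emph{the rules of} $\Q$. The queries with universally quantified negation of \cite{source} are the case in which each $H_i$ has a single atom. An inequality is the case in which $H_i$ is an equality.

A \emph{rewriting} of a sentence $\Q$ with respect to $\R$ is a closed \UCQ{} $U$ such that, for all facts $\D$,
\[
\R,\D\models\Q\quad\text{iff}\quad\D\models U .
\]
A finite equality-free set of rules is a \fus{} if every closed \UCQ{}, over any predicates, has a rewriting with respect to it. An \emph{ontology} is a finite set of existential rules and constraints. For a \fus{} ontology, rewritings can be computed by backward chaining, after the constraint bodies have been added to the query \cite{walking,klmt}.

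For an ontology $\R$, a \emph{trigger} is a match of the body of a rule. Firing a trigger of an existential rule adds the head, with fresh nulls for the quantified variables. The \emph{chase} $\ch_\R(I)$ results from firing all such triggers exhaustively, starting from $I$. We use the following standard properties \cite{bv,cgk}.
\begin{itemize}
\item The chase satisfies the existential rules of $\R$, and each finite part of it is produced from a finite part of $I$.
\item Every homomorphism from $I$ to an instance satisfying the existential rules of $\R$ extends to $\ch_\R(I)$.
\item For a closed \UCQ{} $q$, we have $\R,\D\models q$ iff $\ch_\R(\D)$ satisfies $q$ or violates a constraint of $\R$.
\end{itemize}

An ontology is \emph{bounded} if there is $k$ such that every fact can be turned, by $k$ rounds of firing some triggers in parallel, into a finite instance that is a model or violates a constraint. A rule \emph{depends} on another if firing the latter on some fact can create a new trigger for the former. An ontology is \emph{aGRD} if its graph of dependencies is acyclic \cite{walking}.

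Finally, we fix a finite constant-free set $\T_0$ of existential rules with a nullary predicate $\goal$, such that deciding $\T_0,\D\models\goal$ for constant-free facts $\D$ is r.e.-complete. Such a set is obtained by simulating a universal Turing machine; see \cite{cgk,rt}.

\section{Rewritability}\label{rew}

We first recall why disconnected rules are harmless. We then associate with every rule a canonical disconnected rule that implies it. Both dichotomies turn on whether the negated query entails these stronger rules.

\subsection{The Known Rewritable Fragment}\label{known}

\begin{lemma}\label{small}
Let $\R$ be a finite equality-free set of rules and $q$ a closed \UCQ{}. Then $q$ has a rewriting with respect to $\R$ iff there is $m$ such that every fact $\D$ with $\R,\D\models q$ has a subset $F$ of at most $m$ atoms with $\R,F\models q$.
\end{lemma}
\begin{proof}
Given a rewriting, take for $F$ the image of one of its \CQ{}s. Conversely, $\R,F\models q$ remains true if we delete the atoms whose predicates do not occur in $\R$ or $q$, and replace the constants that do not occur there by nulls. Up to renaming nulls, finitely many such $F$ have at most $m$ atoms. Their disjunction is a rewriting.
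\end{proof}

In particular, a bounded ontology is a \fus{}, since an atom produced within $k$ rounds is derived from a bounded number of initial atoms.

The next lemma is due to \cite{walking} for existential rules, and to \cite{semantic} for disjunctive $\Delta$. We include a proof that also allows disjunction in $\R$.

\begin{lemma}\label{disc}
If $\R$ is a \fus{} and $\Delta$ is a finite set of disconnected rules, then $\R\cup\Delta$ is a \fus{}. Its rewritings can be computed from rewritings with respect to $\R$.
\end{lemma}
\begin{proof}
Write $\Delta$ as $\bigvee_j(C_j\wedge\neg U_j)$ with closed \CQ{}s $C_j$ and closed \UCQ{}s $U_j$. Regard $C_j$ as a fact with fresh nulls. Then
\begin{equation}\label{dnf}
\R\cup\Delta,\D\models q\quad\text{iff}\quad \R,\D\cup C_j\models q\vee U_j\ \text{ for all } j .
\end{equation}
Let $m_j$ bound the size of the \CQ{}s in a rewriting of $q\vee U_j$. The $j$th condition on the right is decidable, and when it holds it is witnessed by at most $m_j$ atoms of $\D$. Apply Lemma~\ref{small} and its proof with $m=\sum_j m_j$.
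\end{proof}

\subsection{Residuals and the Disconnection of a Rule}\label{residuals}

Suppose that we attach a fresh copy of a conjunction $G$ to an instance and ask whether the ontology derives $K$ on that copy. For a \fus{}, the answer is given by a \UCQ{} evaluated on the original instance.

\begin{lemma}[Residuals]\label{residual}
Let $\R$ be a \fus{} ontology, $G(\vv X,\vv Y)$ a conjunction of atoms, and $K(\vv X,\vv Y)$ a \UCQ{}. One can compute a \UCQ{} $\rho(\vv X)=\res_\R(\vv Y;G,K)$, over the predicates and constants of $\R$, $G$ and $K$, with the following properties.
\begin{enumerate}
\item[(i)] Let $I$ be an instance, $\vv a$ a tuple of terms, and $\vv n$ a tuple of distinct fresh nulls. Then $I\models\rho(\vv a)$ iff $\ch_\R(I\cup G(\vv a,\vv n))$ satisfies $K(\vv a,\vv n)$ or violates a constraint of $\R$.
\item[(ii)] In every model of $\R$, $\rho(\vv a)$ and $G(\vv a,\vv b)$ together imply $K(\vv a,\vv b)$.
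\end{enumerate}
\end{lemma}
\begin{proof}
Call $(I,\vv a)$ \emph{good} if it satisfies the right-hand side of (i). Homomorphisms preserve goodness, because they extend first to the fresh copies and then to the chases. Call a symbol \emph{foreign} if it does not occur in $\R$, $G$ or $K$. Goodness is unaffected by deleting atoms with foreign predicates, or by replacing foreign constants with distinct fresh nulls. We may thus restrict attention to pairs without foreign symbols.

Take a new predicate $\mathit{mark}$, and compute a rewriting $U$ of
\[
\exists\vv X\vv Y\,(\mathit{mark}(\vv X,\vv Y)\wedge K).
\]
The chase produces no $\mathit{mark}$-atoms. Hence, for finite $I$, the pair $(I,\vv a)$ is good iff
\[
I\cup G(\vv a,\vv n)\cup\{\mathit{mark}(\vv a,\vv n)\}\models U .
\]
So goodness of finite pairs is decidable. Let $m$ bound the size of the \CQ{}s of $U$. If $(I,\vv a)$ is good, then so is $(F,\vv a)$ for some finite $F\subseteq I$, and by the displayed condition we may take $|F|\le m$.

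Up to renaming nulls, there are finitely many good pairs $(F,\vv a)$ with $|F|\le m$. For each, form the \CQ{} $F\wedge\vv X=\vv a$ with its nulls existentially quantified, and eliminate the quantified variables that occur only in equalities. The disjunction $\rho$ of these \CQ{}s satisfies (i).

For (ii), let $N$ be a model of $\R$ satisfying $\rho(\vv a)$ and $G(\vv a,\vv b)$. The map $\vv n\mapsto\vv b$ extends to a homomorphism from $\ch_\R(N\cup G(\vv a,\vv n))$ to $N$ that fixes $\vv a$. This chase therefore violates no constraint. By (i) it satisfies $K(\vv a,\vv n)$, so $N\models K(\vv a,\vv b)$.
\end{proof}

\begin{definition}[Disconnection]
Let $\R$ be a \fus{} ontology and $r=B(\vv X)\to H(\vv X)$ a rule, where $H$ denotes the whole head. The \emph{disconnection} of $r$ over $\R$ is the rule
\[
r^\circ_\R\;=\;B(\vv X)\to\res_\R(\vv X;B,H).
\]
For a set $\CalS$ of rules, $\CalS^\circ_\R=\{r^\circ_\R\mid r\in\CalS\}$. We omit the subscript if $\R=\emptyset$.
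\end{definition}

Here all of $\vv X$ is instantiated with fresh nulls, so the residual is closed and $r^\circ_\R$ is disconnected. Lemma~\ref{residual}(ii) gives
\begin{equation}\label{stronger}
\R\cup\CalS^\circ_\R\models\CalS .
\end{equation}

\begin{example}\label{exdisc}
The disconnection of $p(X)\to q(X)\vee\exists Z\,s(Z)$ is $p(X)\to\exists Z\,s(Z)$. The disconnection of $a(X)\wedge b(Y)\to c(X)\vee d(Y)$ is $a(X)\wedge b(Y)\to\bot$. If $e$ is a constant, the disconnection of $t(X,e)\to\exists Z\,(t(X,Z)\wedge s(Z))$ is $t(X,e)\to s(e)$.
\end{example}

\subsection{Simulating Arbitrary Existential Rules}\label{simulation}

Suppose that a rule $B\to H$ holds in some model while its disconnection fails there. The rule then says something about a fresh copy of $B$ that the ontology cannot derive. We use this to drive a computation. Each step creates a copy of $B$, and the next step is allowed only when $H$ holds on that copy. The ontology alone stops after the first step, but in the presence of $B\to H$ the computation continues.

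\begin{theorem}[Simulation]\label{sim}
Let $\R$ be a \fus{} ontology, $\Psi$ a sentence with restricted quantifiers, and $r$ a rule such that
\[
\R\cup\{\Psi\}\models r\qquad\text{and}\qquad\R\cup\{\Psi\}\not\models r^\circ_\R .
\]
Let $\T$ be a finite constant-free set of existential rules whose predicates, including $\goal$, do not occur in $\R$, $\Psi$ or $r$. Then there is a \fus{} ontology $\R'\supseteq\R$ such that:
\begin{enumerate}
\item[(i)] every model of $\R'\cup\{\Psi\}$ satisfies $\T$ and $\neg\goal$;
\item[(ii)] for constant-free facts $\D$ over the predicates of $\T$, we have $\R',\D\models\neg\Psi$ iff $\T,\D\models\goal$.
\end{enumerate}
If $\R=\emptyset$, then $\R'$ is bounded, with three rounds. If moreover $r$ is constant-free, then $\R'$ can be chosen both bounded and aGRD.
\end{theorem}
\begin{proof}
Write $r=B(\vv X)\to H(\vv X)$ with $H=H_1\vee\dots\vee H_k$, and let $\rho=\res_\R(\vv X;B,H)$. For each rule $\tau=\beta(\vv U)\to\exists\vv V\,\eta(\vv U,\vv V)$ of $\T$, take a new predicate $w_\tau$. The ontology $\R'$ consists of $\R$ and the following rules, for all $\tau$ and $i$:
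\begin{align}
\top&\to\exists\vv X\,B(\vv X),\tag{seed}\\
\beta(\vv U)&\to\exists\vv X\,\bigl(w_\tau(\vv U,\vv X)\wedge B(\vv X)\bigr),\tag{ask}\\
w_\tau(\vv U,\vv X)\wedge H_i(\vv X)&\to\exists\vv V\,\eta(\vv U,\vv V),\tag{answer}\\
\goal\vee\rho&\to\bot.\tag{stop}
\end{align}
In (answer), the quantified variables of $H_i$ become body variables. The last line stands for one constraint per disjunct.

\smallskip\noindent\emph{Properties (i) and (ii).}
A model of $\R'\cup\{\Psi\}$ satisfies $r$. The rules (ask), $r$ and (answer) together imply $\tau$, and (stop) excludes $\goal$. This proves (i), and with it the implication from right to left in (ii).

Now suppose that $\T,\D\not\models\goal$, and put $J=\ch_\T(\D)$. By hypothesis there are a model $M$ of $\R\cup\{\Psi\}$ and a tuple $\vv a$ with $M\models B(\vv a)$ and $M\not\models\rho$. We may assume that $M$ uses only predicates of $\R$, $\Psi$ and $r$. Consider
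\[
M\;\cup\;J\;\cup\;\{\,w_\tau(\vv b,\vv a)\mid \tau\in\T \text{ has body }\beta\text{ and } J\models\beta(\vv b)\,\}.
\]
The three parts use disjoint sets of predicates. So this instance satisfies $\R$, $\Psi$, (seed) and (stop). It satisfies (ask) by construction, and (answer) because $J\models\T$. As it contains $\D$, we get $\R',\D\not\models\neg\Psi$.

\smallskip\noindent\emph{A short derivation of a model of $\R'$.}
Let $\D$ be an arbitrary fact, which may also use the predicates $w_\tau$. Define:
\begin{itemize}
\item $D_0=\D\cup B(\vv n_0)$, with $\vv n_0$ fresh;
\item $D_1=\ch_\R(D_0)$;
\item $D_2$, obtained by firing all triggers of (answer) present in $D_1$;
\item $D_3$, obtained by firing all triggers of (ask) present in $D_2$;
\item $D_4=\ch_\R(D_3)$.
\end{itemize}
We claim that $D_4$ violates a constraint of $\R'$ or is a model of $\R'$.

Assume that it violates no constraint. It satisfies $\R$ and (seed). It satisfies (ask), because no atom over the predicates of $\T$ is added after $D_2$. To check (answer), suppose that $w_\tau(\vv b,\vv c)\in D_4$ and $D_4\models H(\vv c)$.

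Let $\Sigma$ be the set of predicates of $\R$ and $r$, and write $I|_\Sigma$ for the $\Sigma$-atoms of $I$. Then $D_4|_\Sigma$ is the chase of $D_3|_\Sigma$. Moreover, $D_3|_\Sigma$ consists of $D_1|_\Sigma$ and the fresh copies $B(\vv n)$ made by (ask). Each of these copies can be folded onto $B(\vv n_0)$, independently of the others. There are two cases.

If $w_\tau(\vv b,\vv c)\in\D$, fold all the copies. The resulting map extends to a homomorphism from $D_4|_\Sigma$ to $D_1$ that fixes $\vv c$. Thus $D_1\models H(\vv c)$, and $\exists\vv V\,\eta(\vv b,\vv V)$ holds already in $D_2$.

Otherwise $w_\tau(\vv b,\vv c)$ was made by (ask), and $\vv c$ is the tuple $\vv n$ of a fresh copy. Fold all the other copies. This gives a homomorphism from $D_4|_\Sigma$ to $\ch_\R(D_1\cup B(\vv n))$ that fixes $\vv n$. That chase then satisfies $H(\vv n)$, so $D_1\models\rho$ by Lemma~\ref{residual}(i). This violates (stop), contrary to our assumption. The claim is proved.

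If $\R=\emptyset$, then $D_4$ is finite and is reached in three rounds, so $\R'$ is bounded.

\smallskip\noindent\emph{The ontology $\R'$ is a \fus{}.}
Fix a closed \UCQ{} $q$, and let $q'$ be the disjunction of $q$ and all constraint bodies of $\R'$. Call a set \emph{small} if its size has a bound independent of $\D$. Suppose that $\R',\D\models q$. By the claim, $D_4\models q'$. A rewriting of $q'$ with respect to $\R$ therefore matches in $D_3$, which gives a small $F_3\subseteq D_3$ with $\R,F_3\models q'$. Only two rounds separate $D_3$ from $D_1$. Hence $F_3$ is derived from a small $F_1\subseteq D_1$, and $\R',F_1\models q$.

As in Lemma~\ref{small}, delete from $F_1$ the atoms whose predicates are outside $\R'$ and $q$, and turn its nulls and its constants outside $\R'$ and $q$ into variables. We obtain a closed \CQ{} $f$, from a finite list independent of $\D$, such that $\R'\models f\to q$ and $D_1\models f$. Then $\R,D_0\models f$, and a rewriting of $f$ with respect to $\R$ gives a small $F_0\subseteq D_0$ with $\R,F_0\models f$. Because of (seed), $\R',F_0\cap\D\models q$. By Lemma~\ref{small}, $q$ has a rewriting with respect to $\R'$.

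\smallskip\noindent\emph{The aGRD variant.}
Let $\R=\emptyset$ and let $r$ be constant-free. After substitution, the equalities of $H_i$ involve only variables of $\vv X$. Write $H_i=H_i^1\wedge H_i^0$. Here $H_i^1$ consists of these equalities and of the connected components containing a variable of $\vv X$, and $H_i^0$ is the remaining closed \CQ{}. Call $i$ \emph{idle} if $B(\vv n)\models H_i^1(\vv n)$ for distinct nulls $\vv n$.

We now let $\R'$ consist of (ask), the constraint $\goal\to\bot$, the constraints $H_i^0\to\bot$ for idle $i$, and the following rules for the other $i$:
\begin{equation}
w_\tau(\vv U,\vv X)\wedge H_i^1(\vv X)\to\exists\vv V\,\eta(\vv U,\vv V).\tag{answer$'$}
\end{equation}
Property (i) follows as before, since the constraints exclude the idle disjuncts. For idle $i$ we have $M\not\models H_i^0$, since otherwise $M\cup B(\vv n)\models H_i(\vv n)$ and hence $M\models\rho$. So the same instance as before proves (ii).

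It remains to see that (answer$'$) does not depend on (ask). Firing (ask) adds $w_\tau(\vv b,\vv n)$ and $B(\vv n)$, and all arguments in $B(\vv n)$ are fresh. Consider a trigger of (answer$'$) after this step. If it uses an old $w_\tau$-atom, it sends $\vv X$ to old terms. By connectedness it then sends all of $H_i^1$ to old atoms, so it is an old trigger. If it uses the new $w_\tau$-atom, it sends $\vv X$ to $\vv n$. By connectedness it then sends $H_i^1$ into $B(\vv n)$, which is impossible because $i$ is not idle.

Comparing predicates, the only other possible dependency between existential rules is that of (ask) on (answer$'$). Hence $\R'$ is aGRD. It is bounded, since one round of (answer$'$) followed by one round of (ask) suffices.
\end{proof}

\subsection{The Dichotomy for Queries with Negation}\label{dichotomy}

We can now classify all \NUCQ{}s. The same condition governs rewritability, decidability, and agreement with reasoning over finite models.

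\begin{theorem}\label{main}
Let $\Q$ be a \NUCQ{} and let $\CalS$ be its set of rules. The following are equivalent.
\begin{enumerate}
\item[(1)] $\Q$ is equivalent to a Boolean combination of closed \CQ{}s.
\item[(2)] $\CalS\models\CalS^\circ$.
\item[(3)] $\Q$ has a rewriting with respect to every \fus{}, disjunctive or not.
\item[(4)] For every bounded ontology $\R$, the set $\{\D\mid\R,\D\models\Q\}$ is decidable.
\item[(5)] For every bounded ontology $\R$ and fact $\D$, if $\Q$ holds in all finite models of $\R$ and $\D$, then $\R,\D\models\Q$.
\end{enumerate}
If these conditions fail, then $\{\D\mid\R,\D\models\Q\}$ is r.e.-complete for some ontology $\R$ that is bounded with three rounds. If $\Q$ is constant-free, $\R$ can also be chosen aGRD.
\end{theorem}
\begin{proof}
By \eqref{stronger}, condition (2) makes $\CalS$ equivalent to the disconnected set $\CalS^\circ$, which gives (1).

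Assume (1), and write $\neg\Q$ as a set $\Delta$ of disconnected rules. Then $\R,\D\models\Q$ iff $\R\cup\Delta,\D\models\bot$. So (3) follows from Lemma~\ref{disc}. Condition (3) implies (4), as bounded ontologies are \fus{}.

Condition (1) also implies (5). If $\R,\D\not\models\Q$, then \eqref{dnf} gives $\R,\D\cup C_j\not\models U_j$ for some $j$. Boundedness yields a finite instance derived from $\D\cup C_j$ that is a model of $\R$ or violates a constraint. This instance maps to every model of $\R$ and $\D\cup C_j$. So it violates no constraint and does not satisfy $U_j$, and it is a finite countermodel for $\Q$.

Finally, assume that (2) fails. Theorem~\ref{sim} applies to the empty ontology, $\Psi=\neg\Q$, and some $r\in\CalS$. Taking for $\T$ a renamed copy of $\T_0$ refutes (4). It also proves the last two assertions, since entailment is r.e. To refute (5), take instead
\[
\T=\{\,e(X,Y)\to\exists Z\,e(Y,Z),\quad e(X,Y)\wedge e(Y,Z)\to e(X,Z),\quad e(X,X)\to\goal\,\}
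\]
and $\D=\{e(n,n')\}$. By part (ii) of Theorem~\ref{sim}, $\R',\D\not\models\Q$. By part (i), every countermodel contains an infinite strictly increasing $e$-chain.
\end{proof}

Read as a statement about rules, this is the converse of Lemma~\ref{disc}.

\begin{corollary}\label{addable}
Let $\CalS$ be a finite equality-free set of rules. Then $\CalS\cup\R$ is a \fus{} for every \fus{} $\R$ iff $\CalS$ is equivalent to a finite set of disconnected rules. Otherwise there is a bounded ontology $\R$, aGRD if $\CalS$ is constant-free, such that consistency of facts with $\CalS\cup\R$ is undecidable.
\end{corollary}
\begin{proof}
One direction is Lemma~\ref{disc}. For the other, apply Theorem~\ref{main} to $\Q=\neg\CalS$. Consistency with a \fus{} is decidable, so the resulting $\CalS\cup\R$ is not a \fus{}.
\end{proof}

\begin{example}
The query $\exists X\,(\mathit{person}(X)\wedge\neg\exists Y\,\mathit{marriedTo}(X,Y))$, used as an illustration in \cite{source}, is undecidable for a fixed aGRD ontology. Indeed, its rule does not entail its disconnection $\mathit{person}(X)\to\bot$.

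The second rule of Example~\ref{exdisc} is connected linear, connected domain restricted, and has disconnected disjunction in the sense of \cite{source}. It too becomes undecidable together with a suitable aGRD ontology.

The criterion concerns the query as a whole. The query $\exists X(p(X)\wedge\neg q(X))$ is on the undecidable side, but its union with $\exists X(p(X)\wedge q(X))$ is equivalent to $\exists X\,p(X)$.
\end{example}

\subsection{Adding Universal Quantifiers}\label{universal}

A restricted universal statement can be true for two reasons: its guard has no match, or the guard has matches and all of them satisfy the condition. The first reason is a negated \CQ{}. We give the second a quantifier of its own.

\begin{definition}[All-some formula]
Write $\allsome\vv Y(G\to P)$ for $(\exists\vv Y\,G)\wedge\forall\vv Y(G\to P)$. The \emph{all-some formulas} are built from atoms, equalities, $\top$ and $\bot$ by means of $\wedge$, $\vee$, $\exists\vv Y(G\wedge\cdot)$ and $\allsome\vv Y(G\to\cdot)$, with arbitrary guards $G$.
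\end{definition}

\begin{definition}[Extended query]
An \emph{extended query} is a finite disjunction of sentences
\[
\exists\vv X\,\bigl(B\wedge P\wedge\neg H_1\wedge\dots\wedge\neg H_k\bigr),
\]
where $B$ and the $H_i$ are as in a \NUCQ{} and $P(\vv X)$ is an all-some formula. It is \emph{disconnected} if all the $H_i$ are closed.
\end{definition}

The reach of this class can be seen from the equivalence
\begin{equation}\label{split}
\forall\vv Y(G\to P)\;\equiv\;\neg\exists\vv Y\,G\;\vee\;\allsome\vv Y(G\to P).
\end{equation}
By \eqref{split} and negation normal form, every sentence with restricted quantifiers can be built from atoms, equalities and negated \CQ{}s using $\wedge$, $\vee$, $\exists$ and $\allsome$. Suppose that the free variables of these negated \CQ{}s all belong to the outermost existential block. Then the sentence is equivalent to an extended query: form one disjunct for each set of the negated \CQ{}s, assert the members of the set at the top, and inside replace them by $\top$ and the others by $\bot$. This is correct because the sentence is monotone in those positions.

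Two cases deserve mention. First, every sentence $\exists\vv X(B\wedge\forall\vv Y(G\to F))$, with $F$ a Boolean combination of equality-free \CQ{}s, is equivalent to an extended query. To see this, put $F$ in conjunctive normal form, distribute the universal quantifier, and move the negated \CQ{}s of each clause into its guard. Second, consider sentences built from atoms using $\wedge$, $\vee$, $\exists$, and universal quantifiers whose guards contain no outer variable. These express relational division by base relations, nested to any depth. They are equivalent to disconnected extended queries.

We now eliminate $\allsome$. For a \fus{} ontology $\R$, define a computable translation $P\mapsto P^\R$ of all-some formulas into \UCQ{}s. It leaves atoms, equalities, $\top$ and $\bot$ unchanged, commutes with $\wedge$, $\vee$ and $\exists$, and satisfies
\[
\bigl(\allsome\vv Y(G\to P)\bigr)^\R\;=\;(\exists\vv Y\,G)\wedge\res_\R(\vv Y;G,P^\R).
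\]
At each step the result is put in \UCQ{} form. In general $P^\R$ is strictly stronger than $P$. However, every model can be enlarged, without changing its closed \CQ{}s, until the two agree.

\begin{lemma}\label{rich}
Let $\R$ be a \fus{} ontology and $\mathcal P$ a finite set of all-some formulas.
\begin{enumerate}
\item[(i)] In every model of $\R$, $P^\R$ implies $P$, for all $P\in\mathcal P$.
\item[(ii)] Every model $N$ of $\R$ is homomorphically equivalent to a model $N^*$ of $\R$ in which $P$ and $P^\R$ agree on all tuples, for all $P\in\mathcal P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows by induction on $P$, using Lemma~\ref{residual}(ii) for $\allsome$.

For (ii), close $\mathcal P$ under subformulas. A tuple \emph{over} an instance consists of nulls of that instance and constants. We build models $N=N_0\subseteq N_1\subseteq\cdots$ of $\R$. Given $N_k$, consider each formula $\allsome\vv Y(G\to P)$ in $\mathcal P$ and each tuple $\vv c$ over $N_k$ of values for its free variables such that $N_k\models\exists\vv Y\,G(\vv c,\vv Y)$. For each such pair, add a copy $G(\vv c,\vv n)$ with its own fresh nulls. Let $N_{k+1}$ be the chase of the result.

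Each copy can be folded onto a match of its guard in $N_k$, independently of the others. Folding all copies and extending to the chase gives a retraction of $N_{k+1}$ onto $N_k$. So $N_{k+1}$ violates no constraint and is a model of $\R$. Folding all copies except one gives a homomorphism
\begin{equation}\label{fold}
N_{k+1}\longrightarrow\ch_\R\bigl(N_k\cup G(\vv c,\vv n)\bigr)\qquad\text{fixing }\vv c\text{ and }\vv n .
\end{equation}

Let $N^*=\bigcup_k N_k$. It is a model of $\R$, because every trigger lies in some $N_k$. Composing the retractions shows that $N^*$ retracts onto each $N_k$. In particular, it is homomorphically equivalent to $N$.

We show by induction that in $N^*$ each formula of $\mathcal P$ implies its translation. Only $\allsome$ needs an argument. Suppose that $\allsome\vv Y(G\to P)$ holds at a tuple $\vv c$ over $N^*$. Choose $k$ such that $\vv c$ is over $N_k$ and $N_k\models\exists\vv Y\,G(\vv c,\vv Y)$. Let $G(\vv c,\vv n)$ be the corresponding copy in $N_{k+1}$. Then $N^*\models P(\vv c,\vv n)$, so $N^*\models P^\R(\vv c,\vv n)$ by induction. The \UCQ{} $P^\R(\vv c,\vv n)$ is preserved by the retraction onto $N_{k+1}$ and then by \eqref{fold}. By Lemma~\ref{residual}(i), $\res_\R(\vv Y;G,P^\R)$ holds at $\vv c$ in $N_k$, and hence in $N^*$.
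\end{proof}

For an extended query $\Q$, let $\Q^\R$ result from replacing each all-some part $P$ by $P^\R$. After distributing disjunctions, pulling out existential quantifiers and substituting equalities, $\Q^\R$ is a \NUCQ{}. Let $\CalS(\Q,\R)$ be its set of rules. Lemma~\ref{rich}(i) gives
\begin{equation}\label{entails}
\R\cup\{\neg\Q\}\models\CalS(\Q,\R).
\end{equation}
The passage from $N$ to $N^*$ need not preserve these rules. It does preserve disconnected rules, and this is all that we need.

\begin{lemma}\label{between}
Let $\R$ be a \fus{} ontology, $\Q$ an extended query, and $\Delta$ a finite set of disconnected rules such that
\[
\R\cup\{\neg\Q\}\models\Delta\qquad\text{and}\qquad\R\cup\Delta\models\CalS(\Q,\R).
\]
Then $\Q$ has a rewriting with respect to $\R$, computable from $\R$ and $\Delta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{disc}, it suffices to show that $\R,\D\models\Q$ iff $\R\cup\Delta,\D\models\bot$. A model of $\R$, $\D$ and $\neg\Q$ satisfies $\Delta$ by the first hypothesis.

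Conversely, let $N$ be a model of $\R\cup\Delta$ and $\D$. Take $N^*$ from Lemma~\ref{rich}(ii) for the all-some parts of $\Q$. It is a model of $\R$, and by homomorphic equivalence also of $\D$ and $\Delta$. By the second hypothesis it satisfies $\neg\Q^\R$. Since $\Q$ and $\Q^\R$ agree in $N^*$, it satisfies $\neg\Q$.
\end{proof}

\begin{theorem}\label{positive}
Every disconnected extended query, and in particular every all-some sentence, has a rewriting with respect to every \fus{} ontology. The rewriting is computable from the query and the ontology.
\end{theorem}
\begin{proof}
The heads of the rules of $\CalS(\Q,\R)$ consist of the closed \CQ{}s $H_i$, so these rules are disconnected. By \eqref{entails}, Lemma~\ref{between} applies with $\Delta=\CalS(\Q,\R)$.
\end{proof}

For arbitrary extended queries, the rewriting argument and the simulation cover complementary cases.

\begin{theorem}\label{general}
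Let $\Q$ be an extended query and $\R$ a \fus{} ontology, and put $\Delta=\CalS(\Q,\R)^\circ_\R$.
\begin{enumerate}
\item[(i)] If $\R\cup\{\neg\Q\}\models\Delta$, then $\Q$ has a computable rewriting with respect to $\R$.
\item[(ii)] Otherwise, there is a \fus{} ontology $\R'\supseteq\R$ such that $\{\D\mid\R',\D\models\Q\}$ is r.e.-complete.
\end{enumerate}
Hence every extended query either has a rewriting with respect to every \fus{} ontology, or has an r.e.-complete entailment problem for some fixed \fus{} ontology.
\end{theorem}
\begin{proof}
In case (i), Lemma~\ref{between} applies because of \eqref{stronger}. In case (ii), some $r\in\CalS(\Q,\R)$ has a disconnection $r^\circ_\R$ that is not entailed by $\R\cup\{\neg\Q\}$. The rule $r$ itself is entailed, by \eqref{entails}. Apply Theorem~\ref{sim} with $\Psi=\neg\Q$ and a renamed copy of $\T_0$. The last assertion follows according to whether or not case (i) holds for all $\R$.
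\end{proof}

\begin{example}[Restaurants]
Query (b) of the introduction is
\[
\Q^+=\exists X\,\bigl(\mathit{open}(X)\wedge\allsome Y(\mathit{serves}(X,Y)\to\mathit{veg}(Y))\bigr).
\]
It is covered by Theorem~\ref{positive}. For the ontology $\{\mathit{vegan}(X)\wedge\mathit{serves}(X,Y)\to\mathit{veg}(Y)\}$, the residual is $\mathit{vegan}(X)$ and the rewriting is
\[
\exists X Y\,\bigl(\mathit{open}(X)\wedge\mathit{serves}(X,Y)\wedge\mathit{vegan}(X)\bigr).
\]
Query (a) is the sentence $\Q$ obtained by replacing $\allsome$ with $\forall$. Its negation entails the rule $r=\mathit{open}(X)\to\exists Y\,\mathit{serves}(X,Y)$, whose disconnection is $\mathit{open}(X)\to\bot$. The instance $\{\mathit{open}(a),\mathit{serves}(a,b)\}$ satisfies $\neg\Q$ and violates $r^\circ$. By Theorem~\ref{sim}, $\Q$ is undecidable for a fixed aGRD ontology.
\end{example}

\section{Recognizing the Rewritable Queries}\label{recognize}

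Condition (2) of Theorem~\ref{main} replaces a quantification over all \fus{} by one entailment test that involves no ontology. This determines the complexity of the classification.

\begin{theorem}\label{meta}
Deciding whether a given \NUCQ{} has a rewriting with respect to every \fus{} is r.e.-complete. If all negated \CQ{}s are quantifier-free, the problem is \textsc{coNExpTime}-complete. If in addition the arity is bounded by a fixed number at least $3$, it is $\Pi^p_2$-complete.
\end{theorem}
\begin{proof}
The set $\CalS^\circ$ is computable from $\CalS$, so the condition $\CalS\models\CalS^\circ$ is r.e. By Lemma~\ref{residual}(i), it fails iff there are a rule $B\to H$ in $\CalS$, an instance $M$ and a tuple $\vv a$ such that, for fresh $\vv n$,
\[
M\models\CalS,\qquad M\models B(\vv a),\qquad M\cup B(\vv n)\not\models H(\vv n).
\]
If the heads are quantifier-free, all three properties survive when $M$ is restricted to the atoms formed from $\vv a$ and the predicates and constants of $\CalS$. Such an $M$ can be guessed and checked in exponential time. For bounded arity it has polynomial size, the first property is in \textsc{coNP}, and the other two can be checked in polynomial time. This gives the upper bounds.

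For the lower bounds, take any finite rule set $\CalS_0$ and let $\CalS=\CalS_0\cup\{p(X)\to p'(X)\}$, with $p$ and $p'$ new. If $\CalS_0$ is unsatisfiable, then $\CalS\models\CalS^\circ$. Otherwise, adding $p(n)$ and $p'(n)$ to a model of $\CalS_0$ over its own predicates gives a model of $\CalS$ that violates the disconnection $p(X)\to\bot$. So unsatisfiability of rule sets reduces to our problem.

Unsatisfiability is r.e.-hard: take $\T_0$, the constraint $\goal\to\bot$, and rules with empty bodies asserting $\D$. For quantifier-free heads it is \textsc{coNExpTime}-hard, because satisfiability of equality-free Bernays--Sch\"onfinkel sentences is \textsc{NExpTime}-hard \cite{lewis}. Such a sentence becomes a rule set by passing to an equisatisfiable clause set and guarding every variable with a predicate asserted of all its constants.

For bounded arity, consider a quantified Boolean formula $\forall X_1\dots X_m\exists\vv Y\,\gamma$ with $\gamma$ in 3CNF. Use the rules $\top\to v_i(0)\vee v_i(1)$, and assert the satisfying triples of the $j$th clause in a ternary predicate $c_j$. Add the constraint
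\[
\textstyle\bigwedge_i v_i(X_i)\wedge\bigwedge_j c_j(\vv Z_j)\to\bot,
\]
where $\vv Z_j$ lists the variables of the $j$th clause. This rule set is unsatisfiable iff the formula is true.
\end{proof}

\section{Discussion}\label{discussion}

The condition of \cite{semantic}, that the variables shared by positive and negated atoms are answer variables, makes the rules of a query disconnected once an answer is substituted. Theorem~\ref{main} shows that, up to equivalence of the resulting Boolean queries, no weaker condition on a \NUCQ{} works for every \fus{}. Further tractable cases must restrict the ontology too, as the classes of \cite{source} do.

Theorem~\ref{positive} also applies to the disjunctive classes of \cite{source}. A rule $B\to H_1\vee\dots\vee H_k$ has \emph{disconnected disjunction} if no component of $B$ shares variables with two of the $H_i$. Such a rule is equivalent to the disjunction of the sentences $B\to H_i$, because violations of these sentences can be combined component by component. A connected linear (or connected domain restricted) set of such rules is thus a finite disjunction of non-disjunctive sets of the same class, each a \fus{} by \cite{source}. A rewriting for it is the conjunction of the rewritings for these sets.

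The lower bounds concern the worst \fus{} for a given query. They do not classify the queries that are rewritable for one particular ontology, or for a subclass such as linear rules. They also use negative constraints, and this cannot be avoided in general. Without constraints, the instance containing all atoms is a model, and it falsifies every disjunct that has a negated atom.

We have not proved the dichotomy for all first-order queries. The remaining case is a negated \CQ{} with a free variable bound by an existential quantifier inside a universal one. The negation of such a query may impose a rule only around a witness that the data cannot name, while Theorem~\ref{sim} needs a rule that holds everywhere. We leave this case open.

\section{Conclusion}\label{conclusion}

Over finite unification sets, a Boolean \NUCQ{} is either always rewritable or undecidable for some fixed bounded ontology. The first case occurs exactly when its rules entail their disconnections. Non-vacuous restricted universal quantifiers can be nested freely in positive queries without losing rewritability over non-disjunctive \fus{}, and the alternative between rewritability and undecidability persists for extended queries over such rule sets. The rewritings are computed from finitely many calls to a rewriting procedure for ordinary \UCQ{}s.

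\end{document}
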